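\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,float}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\floatstyle{ruled}
\newfloat{algorithm}{htbp}{loa}
\floatname{algorithm}{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\mathrm d}
\newcommand{\eps}{\epsilon}

\title{Active learning of linear separators at one bit per label\\ under log-concave distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to an additive $O(d)$, how many labels are needed to actively learn homogeneous linear separators in $\R^d$ under an isotropic log-concave distribution. For each such distribution and every failure probability $\delta$, the answer is $(d-1)\log_2(1/\eps)$. Our algorithm runs in time $\mathrm{poly}(d,1/\eps,1/\delta)$ and uses an optimal (up to a constant factor) number of unlabeled examples. With $O(\log(1/\delta))$ further labels, its time is polynomial in $\log(1/\delta)$. This improves the $O((d+\log(1/\delta)+\log\log(1/\eps))\log(1/\eps))$ bound of Balcan and Long (2013) and answers their open question. The result extends to $\beta$ log-concave distributions for every constant $\beta$.

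We also obtain bounds of optimal order, for active learning and for arbitrary consistent passive learners, assuming only that the probability of disagreement of two separators is comparable to their angle. Our main tool is a new structural result: a log-concave distribution gives substantial mass to examples that almost exactly bisect a given convex set of separators.
\end{abstract}

\noindent\textbf{Keywords:} Active learning, PAC learning, label complexity, nearly log-concave distributions, isoperimetry.

\section{Introduction}

A label carries at most one bit, and describing a homogeneous linear separator in $\R^d$ to accuracy $\eps$ takes about $(d-1)\log_2(1/\eps)$ bits. A basic question in active learning is how close an efficient algorithm can come to this limit when it may ask only about randomly drawn examples. For isotropic log-concave distributions, Balcan and Long (2013) gave a polynomial-time algorithm that requests
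\begin{equation}\label{e:BL}
O\big((d+\log(1/\delta)+\log\log(1/\eps))\log(1/\eps)\big)
\end{equation}
labels, and they proved a lower bound of $\Omega(d\log(1/\eps))$. They asked for the best label complexity attainable in polynomial time, or just with polynomially many unlabeled examples. In this work we answer both forms of the question, including the leading constant.

We also show that the tail and density conditions in their analyses of active and passive learning can be dropped, if one only wants bounds of the optimal order.

\smallskip\noindent\textbf{Active Learning}~
Exponential savings in labels were first proved for (nearly) uniform distributions (Freund et al., 1997; Dasgupta, 2005; Balcan et al., 2007; Dasgupta et al., 2009). Work following (\ref{e:BL}) has treated noise (Awasthi et al., 2017; Yan and Zhang, 2017; Zhang et al., 2020), other distributions (Balcan and Zhang, 2017; Sharma, 2026) and general concept classes (Zhang and Chaudhuri, 2014). To our knowledge, (\ref{e:BL}) has remained the best bound for an efficient algorithm in the noise-free log-concave case, and the leading constant was unknown even for Gaussian examples.

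We give an algorithm that never requests more than
\begin{equation}\label{e:ours}
(d-1)\log_2(1/\eps)+O(d)
\end{equation}
labels, whatever the value of $\delta$ (Theorem~\ref{t:main}). It draws $O((d+\log(1/\delta))/\eps)$ unlabeled examples and runs in time $\mathrm{poly}(d,1/\eps,1/\delta)$. If the time must be polynomial in $\log(1/\delta)$, we pay $O(\log(1/\delta))$ more labels, as an additive term. For \emph{each} isotropic log-concave distribution, every algorithm needs $(d-1)\log_2(1/\eps)-O(d)$ answers, even if it may ask arbitrary yes/no questions (Theorem~\ref{t:lower}). Thus the restriction to labels of sampled points, to an optimal sample size, and to polynomial time costs only $O(d)$ queries in all.

\smallskip\noindent\textbf{Passive Learning}~
Balcan and Long (2013) also showed that, under a zero-mean log-concave distribution, every separator consistent with $O((d+\log(1/\delta))/\eps)$ examples has error at most $\eps$. Particular learners are now known to achieve this under all distributions (Hanneke, 2016a; Bousquet et al., 2020), but arbitrary consistent learners do not. We prove that they do whenever the probability of disagreement of two separators is within a constant factor of their angle (Theorem~\ref{t:passive}). The same condition gives efficient active learning from $O(d\log(1/\eps))$ labels (Theorem~\ref{t:regular}).

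\smallskip\noindent\textbf{Techniques}~
A margin-based algorithm spends $Cd$ labels to halve its error, where $C$ comes from a VC bound. To reach (\ref{e:ours}), almost every label must halve the volume of the version space almost exactly. Cuts through the centroid are not enough, since they can keep nearly a $1-1/e$ fraction. We use an isoperimetric inequality, in a norm adapted to the version space, to show that almost exact bisectors have mass proportional to the spread of the version space, with no loss in the dimension (Theorem~\ref{t:bisect}). This lets us choose the imbalances so that they sum to $O(d)$.

A set of small volume can still have a large diameter. We therefore relax each cut slightly, which guarantees that a set of volume $(c\eps)^{d-1}$ survives near the target. After the bisections the total volume is within a factor $2^{O(d)}$ of this floor, and a short final stage locates the target.

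Halving a version space and splitting pairs of distant hypotheses are old ideas. We discuss their sources and other related papers in Appendix~\ref{a:related}.

\smallskip\noindent\textbf{Nearly log-concave distributions}~
Our bounds hold for isotropic $\beta$ log-concave distributions, for every constant $\beta$, and the leading term does not depend on $\beta$ (Theorem~\ref{t:beta}). The results of Balcan and Long (2013) require $\beta$ to be sufficiently small.

\section{Preliminaries and Notation}

Examples are drawn independently from a distribution $D$ on $\R^d$ and labeled by $y=\mathrm{sign}(w^*\cdot x)$ for an unknown $w^*\ne0$. Throughout, $d\ge2$, $k=d-1$, $0<\eps,\delta\le1/2$, and $D$ gives mass zero to every hyperplane through the origin. We write $\theta(u,v)$ for the angle between $u$ and $v$, and
\[
\Delta(u,v)=\{x:(u\cdot x)(v\cdot x)<0\},\qquad \dist_D(u,v)=D(\Delta(u,v)).
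\]
The error of $w$ is $\dist_D(w,w^*)$. A nonzero $w$ is \emph{consistent} if $y\,w\cdot x\ge0$ for every labeled example seen so far. For $M\succeq0$ let $\|x\|_M=(x^TMx)^{1/2}$.

A passive learner receives all labels. A pool-based active learner sees the examples and chooses which labels to request. In selective sampling, it must decide about each example before seeing the next. As usual, we treat examples as real vectors and suppress their bit length in running times.

We use the following form of the VC bound (Blumer et al., 1989). It applies because the sets $\Delta(u,v)$ have VC dimension $O(d)$.

\begin{lemma}\label{l:vc}
For each $a>0$ there is a $C(a)$ such that, for any distribution $P$, a sample of size at least $C(a)(d+\ln(1/\delta))$ meets every set $\Delta(u,v)$ of $P$-mass at least $a$, with probability at least $1-\delta$.
\end{lemma}

\section{Log-Concave Densities}

We first collect known facts and then prove the structural result behind our algorithm (Theorem~\ref{t:bisect}). A distribution is \emph{log-concave} if the logarithm of its density is concave, and \emph{isotropic} if it has mean zero and identity covariance. In the next lemma, (a) and (c) are from Lov\'asz and Vempala (2007) and Klivans et al.\ (2009). Part (b) is the isoperimetric inequality of Kannan et al.\ (1995), applied to $M^{1/2}x$.

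\begin{lemma}\label{l:facts}
Marginals of log-concave distributions are log-concave. There are absolute constants $c,C>0$ for which the following hold.
\begin{enumerate}
\item[(a)] If $D$ is isotropic and log-concave, its marginal on any subspace of dimension at most $3$ has a density $f$ with $f(z)\ge c$ for $\|z\|\le c$, and $f(z)\le Ce^{-c\|z\|}$ for all $z$.
\item[(b)] If $D$ is log-concave, then for any $M\succ0$ and any measurable partition $S_1,S_2,S_3$ of $\R^d$ in which $S_1$ and $S_2$ are at $\|\cdot\|_M$-distance at least $h$,
\[
h\,D(S_1)D(S_2)\le C\,D(S_3)\,\E_{x\sim D}\|x\|_M .
\]
\item[(c)] A real log-concave random variable with standard deviation $\sigma$ has density at most $1/\sigma$, and it exceeds its mean with probability at least $1/e$.
\end{enumerate}
\end{lemma}

\begin{definition}
$D$ is \emph{well spread} if it satisfies the conclusions of (a) and (b) for some constants $c,C$. It is \emph{$\kappa$-regular} if $\theta(u,v)/\kappa\le\dist_D(u,v)\le\kappa\,\theta(u,v)$ for all nonzero $u,v$.
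\end{definition}

A well spread distribution is $\kappa$-regular for a constant $\kappa$: integrate the bounds in (a) over a double wedge in the plane of $u$ and $v$. From now on $c,C$ and the constants in $O(\cdot)$ may change from line to line. They depend only on the constants in the assumption made on $D$.

\begin{lemma}\label{l:cone}
If $D$ is $\kappa$-regular, $\|w\|\ge1$ and $\Sigma\succeq0$, then $D(|w\cdot x|\le\|x\|_\Sigma)\le20\kappa\sqrt{\tr\Sigma}$.
\end{lemma}
\begin{proof}
Let $g\sim N(0,\Sigma)$. If $0<|w\cdot x|\le\|x\|_\Sigma$, then $x\in\Delta(w,w+g)$ with probability at least $\P(N(0,1)>1)>0.158$. Also $\theta(w,w+g)\le\pi\|g\|$, so $\E\,\dist_D(w,w+g)\le\pi\kappa\sqrt{\tr\Sigma}$. Now apply Fubini's theorem and $\pi/0.158<20$.
\end{proof}

We represent separators near a unit vector $w_0$ by points of the $k$-dimensional affine space $H=\{w:w\cdot w_0=1\}$. Let $B(w,r)$ denote a closed ball in $H$, and normalize volume on $H$ so that $\vol B(w,r)=r^k$. Put $K_0=B(w_0,r_0)$, where $r_0\le1/2$ is a constant. For $u,v\in K_0$,
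\begin{equation}\label{e:chart}
\|u-v\|/2\le\theta(u,v)\le\|u-v\|.
\end{equation}
Indeed, the line through $u$ and $v$ is at distance at least $1$ from the origin. So $\|u\|\|v\|\sin\theta(u,v)\ge\|u-v\|$, and radial projection to the unit sphere does not lengthen the segment $[u,v]$.

For a convex body $K\subseteq K_0$ and $W$ uniform on $K$, define
\[
r(K)=\big(\E\|W-\E W\|^2\big)^{1/2}\le r_0,\qquad p_K(x)=\P(W\cdot x>0).
\]
At least $3/4$ of $K$ lies within $2r(K)$ of $\E W$, so
\begin{equation}\label{e:spread}
\vol K\le(3r(K))^k.
\end{equation}

\begin{theorem}\label{t:bisect}
Assume $D$ is well spread and $r_0$ is a small enough constant. For every convex body $K\subseteq K_0$ and every $0<\eta\le1/2$,
\[
D\big(|p_K(x)-1/2|\le\eta\big)\ge c\,\eta^4\,r(K).
\]
\end{theorem}

\begin{proof}
Write $p=p_K$ and $r=r(K)$. Let $\mu$ and $\Sigma$ be the mean and covariance of $W$, and let $M=\E WW^T\succ0$. Then $\tr\Sigma=r^2$ and $\tr M\le2$. By property (a), $\E\|x\|_\Sigma^2\le Cr^2$ and $\E\|x\|_M\le C$.

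Property (a) also gives a constant $c'$ such that $\mu\cdot x>c'$ and $\mu\cdot x<-c'$ each have probability at least $c'$. For $r_0$ small enough, $D(\|x\|_\Sigma>c'/2)\le c'/2$. Since $W\cdot x$ has mean $\mu\cdot x$ and standard deviation $\|x\|_\Sigma$, Chebyshev's inequality gives
\[
D(p\ge3/4)\ge c'/2,\qquad D(p\le1/4)\ge c'/2.
\]

Let $\tau\in(0,1]$ be chosen later, and put $h=\eta^2\tau r/2$. Let $S_1=\{p\le1/2\}$, let $S_2$ consist of the points at $\|\cdot\|_M$-distance at least $h$ from $S_1$, and let $S_3$ be the rest. One of $S_2,S_3$ has mass at least $c'/4$. In either case, using property (b) in the first,
\begin{equation}\label{e:S3}
D(S_3)\ge c\,\eta^2\tau r.
\end{equation}
Each $x\in S_3$ has $p(x)>1/2$, and there is an $x'$ with $p(x')\le1/2$ and $\E(W\cdot(x-x'))^2<h^2$. We distinguish two cases.

Suppose first that $\|x\|_\Sigma\ge\tau r$, and let $a=\eta\tau r/2$. If $W\cdot x>0\ge W\cdot x'$, then $0<W\cdot x\le a$ or $W\cdot(x-x')>a$. By Lemma~\ref{l:facts}(c) and Markov's inequality,
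\[
p(x)-p(x')\le\frac a{\tau r}+\frac{h^2}{a^2}=\frac\eta2+\eta^2\le\eta.
\]
Hence $|p(x)-1/2|\le\eta$.

Suppose next that $\|x\|_\Sigma<\tau r$. With probability greater than $1/2$, both $|W\cdot x-\mu\cdot x|<2\tau r$ and $|W\cdot(x-x')|<\tau r$. So $\mu\cdot x>3\tau r$ would force $p(x')>1/2$, and $\mu\cdot x<-3\tau r$ would force $p(x)<1/2$. Therefore $x$ belongs to
\[
E=\{x:\ |\mu\cdot x|\le3\tau r,\ \|x\|_\Sigma<\tau r\}.
\]

It remains to show that $E$ is small. Let $g\sim N(0,\Sigma)$. Since $\E\|g\|^2=r^2$ and $\E\|g\|^4\le3r^4$, the Paley--Zygmund inequality gives $\P(\|g\|\ge r/2)\ge3/16$. For $x\in E$ we have $\P(|g\cdot x|>4\tau r)\le1/16$. By Fubini's theorem, there is a $g\perp w_0$ with $\|g\|\ge r/2$ and
\[
D(E)\le8\,D\big(|\mu\cdot x|\le3\tau r,\ |g\cdot x|\le4\tau r\big).
\]
The distance from $\mu$ to the line spanned by $g$ is at least $\mu\cdot w_0=1$. So, in the plane of $\mu$ and $g$, the last event is a parallelogram of area at most $48\tau^2r^2/\|g\|\le96\tau^2r$. By property (a), $D(E)\le C\tau^2r$.

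Together with (\ref{e:S3}), this shows that the probability in the theorem is at least $c\eta^2\tau r-C\tau^2r$. Taking $\tau$ to be a small constant times $\eta^2$ finishes the proof.
\end{proof}

The choice of norm is what removes the dimension. In the Euclidean norm, Lemma~\ref{l:facts}(b) would lose a factor $\sqrt d$, whereas $M$ has bounded trace.

\section{Active Learning}\label{s:active}

In this section we analyze Algorithm~\ref{alg} and prove our main result.

\begin{theorem}\label{t:main}
Assume $D$ is isotropic log-concave in $\R^d$, or more generally well spread. There are active learning algorithms that draw $O((d+\log(1/\delta))/\eps)$ unlabeled examples and, for every target, output a separator of error at most $\eps$ with probability at least $1-\delta$, using
\begin{enumerate}
\item[(a)] at most $(d-1)\log_2(1/\eps)+O(d+\log(1/\delta))$ labels and time $\mathrm{poly}(d,1/\eps,\log(1/\delta))$; or
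\item[(b)] at most $(d-1)\log_2(1/\eps)+O(d)$ labels and time $\mathrm{poly}(d,1/\eps,1/\delta)$.
\end{enumerate}
\end{theorem}

Let $s\ge0$ be the least integer for which $R=r_02^{-s}$ satisfies $3\kappa R\le\eps$. Then $s\le\log_2(1/\eps)+O(1)$ and $R=\Theta(\eps)$. For a large constant $A\ge4$, put
\[
\rho=R/A,\qquad \sigma(x)=\rho\|x\|/\sqrt k,\qquad \eta_j=2^{-4-j/6}.
\]
The \emph{cut by $(x,y)$ with slack $\lambda\ge2$} replaces $K$ by $\{w\in K:y\,w\cdot x\ge-\lambda\sigma(x)\}$. By Lemma~\ref{l:cone} and $d/k\le2$,
\begin{equation}\label{e:slab}
D(|w\cdot x|\le\lambda\sigma(x))\le30\kappa\lambda\rho\qquad\text{for all }w\in H.
\end{equation}
A point of $K$ is \emph{central} if every halfspace containing it contains at least $1/3$ of $K$. The constants $A$ and $\lambda_0$ used by the algorithm are fixed in the proof.

\begin{algorithm}
\textbf{Input:} $\eps,\delta$, a sampling oracle for $D$ and a labeling oracle.
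\begin{enumerate}
\item \emph{Start.} Label $O(d+\log(1/\delta))$ examples. Let $w_0$ be a consistent unit vector, and set $K=K_0$.
\item \emph{Bisect.} For $j=s,s-1,\dots,1$, do the following $k$ times.
\begin{itemize}
\item Draw $x$. For both $y=\pm1$, estimate to within $\eta_j$ the fraction of $K$ that the cut by $(x,y)$ with slack $1/\eta_j$ would keep. Repeat until both estimates are at most $1/2+3\eta_j$.
\item Request the label $y$ of $x$ and make that cut.
\end{itemize}
\item \emph{Locate.} For $t=1,\dots,T$, where $T=O(d+\log(1/\delta))$, do the following.
\begin{itemize}
\item Find a central point $v_t$ of $K$. Draw $x$ until $|v_t\cdot x|\le R$, and request its label $y$.
\item If the cut by $(x,y)$ with slack $\lambda_0$ would remove $v_t$, make it.
\end{itemize}
\end{enumerate}
\textbf{Output:} a point $v_t$ that is within distance $2R$ of more than half of $v_1,\dots,v_T$.
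\caption{Bisection-based Active Learning}\label{alg}
\end{algorithm}

We need two lemmas. The first explains the purpose of the slack.

\begin{lemma}\label{l:floor}
Let $K$ be obtained from $K_0$ by cuts with slacks $\lambda_1,\dots,\lambda_m$. If $w\in B(w_0,r_0/2)$ is consistent, then
\[
\vol(K\cap B(w,2\rho))\ge(\rho/3)^k\prod_{i=1}^m(1-\lambda_i^{-2}).
\]
\end{lemma}
\begin{proof}
Let $G$ be a centered Gaussian on $w_0^\perp$ with covariance $(\rho^2/k)I$. If $\|G\|\le2\rho$ and $|G\cdot x_i|\le\lambda_i\sigma(x_i)$ for every cut $i$, then $w+G\in K\cap B(w,2\rho)$. By Chebyshev's inequality, these events have probabilities at least $3/4$ and $1-\lambda_i^{-2}$ respectively.

The inequality of Khatri (1967) and \v Sid\'ak (1967) states that $\P(G\in U\cap L)\ge\P(G\in U)\P(G\in L)$ for every symmetric convex set $U$ and symmetric slab $L$. So all the events hold together with probability at least $\frac34\prod_i(1-\lambda_i^{-2})$. The unit ball has Lebesgue volume at most $(2\pi e/k)^{k/2}$, so the density of $G$ with respect to $\vol$ is at most $(\sqrt e/\rho)^k$. The claim follows because $\frac43\sqrt e<3$.
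\end{proof}

Say that $x$ \emph{firmly separates} $w$ and $w'$ if $w\cdot x$ and $w'\cdot x$ have opposite signs and both exceed $\lambda_0\sigma(x)$ in absolute value.

\begin{lemma}\label{l:wedge}
There is a constant $c_1\in(0,1]$, independent of $\lambda_0$ and $A$, such that the following holds when $A/\lambda_0$ is large enough. If $b\ge R$ and $v,w,w'\in K_0$ satisfy $\|w-v\|\le2b$ and $\|w-w'\|\ge b$, then
\[
D\big(|v\cdot x|\le b\text{ and $x$ firmly separates $w$ and $w'$}\big)\ge c_1b.
\]
\end{lemma}
\begin{proof}
Let $u$ be the point of $[w,w']$ at distance $b$ from $w$, so that $\Delta(w,u)\subseteq\Delta(w,w')$. Let $z$ be the projection of $x$ onto the span of $v,w,u$. By property (a) and (\ref{e:chart}), the event that $z\in\Delta(w,u)$ and $\|z\|\le1/3$ has probability at least $2c_1b$, for a constant $c_1$. On this event $|w\cdot x|\le|(w-u)\cdot z|\le b/3$, and hence $|v\cdot x|\le b$. By (\ref{e:slab}), requiring firm separation removes mass at most $60\kappa\lambda_0\rho$. This is at most $c_1b$ when $A\ge60\kappa\lambda_0/c_1$.
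\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
We prove (a) here. For (b) we keep Stage 2 and replace the other two stages; see Appendix~\ref{a:delta}.

By property (a), there is a $C_1\ge1$ with $D(|v\cdot x|\le b)\le C_1b$ for all $v\in K_0$ and $b>0$. Put
\[
\gamma=\frac{c_1}{16C_1},\qquad\lambda_0=\sqrt{8/\gamma},\qquad\Gamma=\prod_{j\ge1}(1-8\eta_j)^{-1}<\infty.
\]
None of these depends on $A$. We take $A$ large in terms of them, and put $\Lambda=3A\Gamma^2$ and $V=(\Gamma R)^k$.

The volume fractions and central points are computed by sampling from $K$. Appendix~\ref{a:impl} shows that this takes the stated time, and that all the results are correct except with probability $2\delta/5$. In the analysis we stop the run at the first incorrect result.

\emph{Stage 1.} By Lemma~\ref{l:vc} and regularity, with probability at least $1-\delta/5$ any two consistent vectors make an angle of at most $r_0/4$. Assume this holds. Then every consistent vector can be rescaled to lie in $B(w_0,r_0/2)$. We rescale $w^*$ in this way.

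\emph{Stage 2.} The two possible cuts by an example together cover $K$. So a cut made in round $j$ keeps a fraction between $\frac12(1-8\eta_j)$ and $\frac12(1+8\eta_j)$. Each round has $k$ cuts. It follows that, throughout round $j$,
\[
(\vol K)^{1/k}\ge r_02^{-(s-j+1)}/\Gamma=2^{j-1}R/\Gamma,
\]
and that $\vol K\le V$ at the end of the stage. Also $\prod_j(1-\eta_j^2)\ge1/\Gamma$. So by Lemma~\ref{l:floor}, after Stage 2 and any $m$ further cuts with slack $\lambda_0$, every consistent $w\in H$ satisfies
\begin{equation}\label{e:floor}
\vol(K\cap B(w,2\rho))\ge\Lambda^{-k}V(1-\gamma/8)^m.
\end{equation}

Next we show that acceptable examples are common. Fix a step of round $j$ and write $\eta=\eta_j$. By (\ref{e:spread}), $\eta^6r(K)\ge2^{-24}R/(6\Gamma)$. Let $\psi(x)=\P(|W\cdot x|\le\sigma(x)/\eta)$ for $W$ uniform on $K$. By (\ref{e:slab}) and Markov's inequality, $D(\psi>\eta)\le30\kappa\rho/\eta^2$. If $|p_K(x)-1/2|\le\eta$ and $\psi(x)\le\eta$, then both cuts keep at most $1/2+2\eta$ of $K$, and $x$ is accepted. By Theorem~\ref{t:bisect}, such $x$ have mass at least
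\begin{equation}\label{e:accept}
\eta^{-2}\big(c\eta^6r(K)-30\kappa\rho\big)\ge\rho/\eta_j^2,
\end{equation}
provided $A$ is large enough.

\emph{Stage 3.} Each cut removes a central point, so it keeps at most $2/3$ of $K$. After $m$ cuts, (\ref{e:floor}) with $w=w^*$ gives $\Lambda^{-k}(3/4)^m\le(2/3)^m$. Hence this stage makes at most $9k\ln\Lambda$ cuts.

Call step $t$ \emph{bad} if $\|v_t-w^*\|\ge R$. In a bad step, apply Lemma~\ref{l:wedge} with $v=w=v_t$, $w'=w^*$ and $b=R$. Given the past, the labeled example firmly separates $v_t$ and $w^*$ with probability at least $c_1/C_1$, and in that case a cut is made. Take $T=C(d+\ln(1/\delta))$ with $C$ large. By Azuma's inequality, the probability that $\lceil T/2\rceil$ bad steps occur and produce at most $9k\ln\Lambda$ cuts is at most $\delta/5$.

Outside this event, more than half of the $v_t$ are within $R$ of $w^*$. Any of them is a valid output, and every valid output is within $3R$ of $w^*$. By (\ref{e:chart}), its error is at most $3\kappa R\le\eps$.

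\emph{Labels and examples.} Stage 2 uses $ks\le(d-1)\log_2(1/\eps)+O(d)$ labels, and the other stages use $O(d+\log(1/\delta))$. A draw ends the current step with probability at least $\rho/\eta_j^2$ in round $j$ of Stage 2, by (\ref{e:accept}), and at least $cR$ in Stage 3, by property (a). Summed over all steps, the reciprocals of these bounds total at most
\[
\frac k\rho\sum_j\eta_j^2+\frac T{cR}=O\Big(\frac{d+\log(1/\delta)}\eps\Big).
\]
Each bound is $\Omega(\eps)$. By Lemma~\ref{l:wait} in Appendix~\ref{a:impl}, a budget of $n=O((d+\log(1/\delta))/\eps)$ examples is exceeded with probability at most $\delta/5$. The algorithm halts if it exceeds its budget of examples or time. The failure probabilities sum to at most $\delta$.
\end{proof}

We point out two further features of this result.
\begin{enumerate}
\item[(1)] The label bounds hold on every run, and Algorithm~\ref{alg} works in the selective sampling model.
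\item[(2)] For log-concave $D$ the number of unlabeled examples is of optimal order, since $\Omega((d+\log(1/\delta))/\eps)$ examples are needed even when all of them are labeled (Balcan and Long, 2013).
\end{enumerate}

\section{Passive Learning}

The analysis of Balcan and Long (2013) rests on the fact that a narrow band contains most of the disagreement between a separator and any nearby one. Regularity is unaffected by rescaling each example by an arbitrary positive factor, so it gives no control of bands. We show that a suitable quadratic cone can always take the place of the band.

\begin{theorem}\label{t:local}
Assume $D$ is $\kappa$-regular. For every unit vector $v$, $r>0$ and $0<a\le1$, there is a $\Sigma\succeq0$ with $\tr\Sigma\le1$ such that $S=\{x:|v\cdot x|\le(2r/a)\|x\|_\Sigma\}$ satisfies
\[
D(S)\le40\kappa r/a,\qquad D(\Delta(v,w)\setminus S)\le41\kappa ra\quad\text{whenever }\theta(v,w)\le r.
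\]
\end{theorem}
\begin{proof}
Let $\xi=rx/(v\cdot x)$, so that $S=\{\|\xi\|_\Sigma\ge a/2\}$ up to a null set. For every $\Sigma\succeq0$ of trace at most $1$, Lemma~\ref{l:cone} gives $D(\|\xi\|_\Sigma\ge t)\le20\kappa r/t$. This proves the first bound, and also
\[
F(\Sigma):=\E\min\{\|\xi\|_\Sigma^2,a^2\}=\int_0^a2t\,D(\|\xi\|_\Sigma\ge t)\,dt\le40\kappa ra.
\]
Put $\tau=a^2/2$. Among these matrices, choose any $\Sigma$ that maximizes $F$ to within $\tau\kappa ra$.

Given a unit vector $w$ with $\theta(v,w)\le r$, let $u=(w-v)/r$ and $\Sigma'=(1-\tau)\Sigma+\tau uu^T$. Then $\tr\Sigma'\le1$. We claim that
\[
\min\{\|\xi\|_{\Sigma'}^2,a^2\}\ge(1-\tau)\min\{\|\xi\|_\Sigma^2,a^2\}+\tau\,\mathbf 1[x\in\Delta(v,w)\setminus S].
\]
This is clear when the indicator is $0$. When it is $1$, we have $|u\cdot\xi|\ge1$ and $\|\xi\|_\Sigma^2<a^2/4$, so the right side is at most both $\|\xi\|_{\Sigma'}^2$ and $a^2$. Taking expectations,
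\[
F(\Sigma)+\tau\kappa ra\ge F(\Sigma')\ge(1-\tau)F(\Sigma)+\tau D(\Delta(v,w)\setminus S).
\]
Hence $D(\Delta(v,w)\setminus S)\le F(\Sigma)+\kappa ra\le41\kappa ra$.
\end{proof}

\begin{theorem}\label{t:passive}
Assume $D$ is $\kappa$-regular for a constant $\kappa$. With probability at least $1-\delta$, every separator consistent with $O((d+\log(1/\delta))/\eps)$ random examples has error at most $\eps$.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{t:local} with $v=w^*/\|w^*\|$, $r=\eps/\kappa$ and $a=1/(82\kappa^2)$. Whenever $\theta(w,w^*)=r$, we get $D(\Delta(w,w^*)\cap S)\ge r/(2\kappa)$. So $D(S)=\Theta(\eps)$, and each such $\Delta(w,w^*)$ has at least constant probability conditioned on $S$.

By a Chernoff bound, with probability at least $1-\delta/2$ the sample has at least $C(d+\ln(2/\delta))$ points in $S$. By Lemma~\ref{l:vc}, with probability at least $1-\delta/2$ these points rule out every $w$ at angle $r$ from $w^*$. A consistent vector of error greater than $\eps$ would be at angle greater than $r$ from $w^*$, and almost surely $-w^*$ is not consistent. By convexity, some vector at angle exactly $r$ would then be consistent, a contradiction.
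\end{proof}

\section{More Distributions}

In this section we extend our results on active learning. The proofs are in Appendix~\ref{a:more}. First, regularity alone gives a label bound of optimal order.

\begin{theorem}\label{t:regular}
Assume $D$ is $\kappa$-regular for a known constant $\kappa$. Homogeneous linear separators can be actively learned from $O(d\log(1/\eps))$ labels and $\mathrm{poly}(d,1/\eps,\log(1/\delta))$ unlabeled examples, in time $\mathrm{poly}(d,1/\eps,1/\delta)$.
\end{theorem}

The \emph{admissible} distributions of Balcan and Long (2013) are regular. Their first condition is the lower bound on $\dist_D$. Their other two conditions bound the disagreement outside and inside a band, which gives the upper bound. So Theorems~\ref{t:passive} and~\ref{t:regular} apply to all admissible distributions.

\subsection{The nearly log-concave case}

\begin{definition}
A density $f$ is \emph{$\beta$ log-concave} if $f(tx+(1-t)x')\ge e^{-\beta}f(x)^tf(x')^{1-t}$ for all $x,x'$ and all $t\in[0,1]$.
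\end{definition}

\begin{theorem}\label{t:beta}
For every $\beta\ge0$, isotropic $\beta$ log-concave distributions are well spread, with constants depending only on $\beta$. Hence Theorems~\ref{t:main} and~\ref{t:passive} hold for them.
\end{theorem}

Appendix~\ref{a:more} also shows that Theorem~\ref{t:main} holds for zero-mean log-concave distributions with unknown covariance. This costs $O(d\log(1/\delta))$ more unlabeled examples and leaves the label bounds unchanged.

\section{Lower Bounds}

The leading term in Theorem~\ref{t:main} is optimal for every distribution that we consider. The proof is the counting argument of Kulkarni et al.\ (1993), which Balcan and Long (2013) also use. We include it to exhibit the constant.

\begin{theorem}\label{t:lower}
Assume $D$ is $\kappa$-regular. Suppose a randomized algorithm knows $D$, asks at most $q$ yes/no questions about the target, and for every target outputs a classifier of error at most $\eps$ with probability at least $1/2$. Then
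\[
q\ge(d-1)\log_2(1/\eps)-(d-1)\log_2(8\kappa)-1.
\]
\end{theorem}
\begin{proof}
Draw the target uniformly from $B(w_0,1/2)$, and fix the algorithm's random bits and unlabeled examples. There are then at most $2^q$ possible outputs. Two targets for which the same output has error at most $\eps$ are at $\dist_D$-distance at most $2\eps$. By (\ref{e:chart}), their Euclidean distance is at most $4\kappa\eps$. So the probability of success is at most $2^q(8\kappa\eps)^k$.
\end{proof}

\section{Discussion and Open Questions}

The label complexity of homogeneous linear separators under isotropic (nearly) log-concave distributions is $(d-1)\log_2(1/\eps)\pm O(d)$, with or without polynomial limits on time and unlabeled data. Our constant in the $O(d)$ term is large, and we have not tried to reduce it.

When $\delta<2^{-d}$, our bound without a $\log(1/\delta)$ term uses a computation of length $2^{O(d)}$. This is polynomial in $1/\delta$ but not in $\log(1/\delta)$, and we do not know whether it can be avoided. We also do not know whether the leading constant $1$ is attainable for all regular distributions. Finally, when labels are flipped independently at a fixed rate, it would be interesting to know whether an efficient learner can reach the capacity of the corresponding channel.

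\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item R. Adamczak, A. Litvak, A. Pajor and N. Tomczak-Jaegermann. Quantitative estimates of the convergence of the empirical covariance matrix in log-concave ensembles. \emph{J. AMS}, 2010.
\item D. Applegate and R. Kannan. Sampling and integration of near log-concave functions. \emph{STOC}, 1991.
\item P. Awasthi, M.-F. Balcan and P. M. Long. The power of localization for efficiently learning linear separators with noise. \emph{J. ACM}, 2017.
\item M.-F. Balcan, A. Broder and T. Zhang. Margin based active learning. \emph{COLT}, 2007.
\item M.-F. Balcan and P. M. Long. Active and passive learning of linear separators under log-concave distributions. \emph{COLT}, 2013. arXiv:1211.1082.
\item M.-F. Balcan and H. Zhang. Sample and computationally efficient learning algorithms under s-concave distributions. \emph{NIPS}, 2017.
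\item D. Bertsimas and S. Vempala. Solving convex programs by random walks. \emph{J. ACM}, 2004.
\item A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{J. ACM}, 1989.
\item O. Bousquet, S. Hanneke, S. Moran and N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. \emph{COLT}, 2020.
\item C. Caramanis and S. Mannor. An inequality for nearly log-concave distributions with applications to learning. \emph{IEEE Trans. Inf. Theory}, 2007.
\item S. Dasgupta. Analysis of a greedy active learning strategy. \emph{NIPS}, 2004.
\item S. Dasgupta. Coarse sample complexity bounds for active learning. \emph{NIPS}, 2005.
\item S. Dasgupta, A. Kalai and C. Monteleoni. Analysis of perceptron-based active learning. \emph{JMLR}, 2009.
\item I. Diakonikolas, D. Kane and M. Ma. Active learning of general halfspaces: label queries vs membership queries. \emph{NeurIPS}, 2024.
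\item Y. Freund, H. S. Seung, E. Shamir and N. Tishby. Selective sampling using the query by committee algorithm. \emph{Machine Learning}, 1997.
\item A. Gonen, S. Sabato and S. Shalev-Shwartz. Efficient active learning of halfspaces: an aggressive approach. \emph{ICML}, 2013.
\item S. Hanneke. The optimal sample complexity of PAC learning. \emph{JMLR}, 2016a.
\item S. Hanneke. Refined error bounds for several learning algorithms. \emph{JMLR}, 2016b.
\item M. Hopkins, D. Kane, S. Lovett and G. Mahajan. Point location and active learning: learning halfspaces almost optimally. \emph{FOCS}, 2020.
\item R. Kannan, L. Lov\'asz and M. Simonovits. Isoperimetric problems for convex bodies and a localization lemma. \emph{Discrete Comput. Geom.}, 1995.
\item C. G. Khatri. On certain inequalities for normal distributions and their applications to simultaneous confidence bounds. \emph{Ann. Math. Statist.}, 1967.
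\item A. Klivans, P. M. Long and A. Tang. Baum's algorithm learns intersections of halfspaces with respect to log-concave distributions. \emph{RANDOM}, 2009.
\item S. Kulkarni, S. Mitter and J. Tsitsiklis. Active learning using arbitrary binary valued queries. \emph{Machine Learning}, 1993.
\item A. Liu, R. Paes Leme and J. Schneider. Optimal contextual pricing and extensions. \emph{SODA}, 2021.
\item L. Lov\'asz and S. Vempala. Hit-and-run from a corner. \emph{SIAM J. Comput.}, 2006.
\item L. Lov\'asz and S. Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Struct. Algorithms}, 2007.
\item W. Maass and G. Tur\'an. How fast can a threshold gate learn? In \emph{Computational Learning Theory and Natural Learning Systems}, 1994.
\item D. Sharma. When can unlabeled data pools replace membership queries? arXiv:2610.41001, 2026.
\item Z. \v Sid\'ak. Rectangular confidence regions for the means of multivariate normal distributions. \emph{JASA}, 1967.
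\item C. Tosh and S. Dasgupta. Diameter-based active learning. \emph{ICML}, 2017.
\item S. Yan and C. Zhang. Revisiting Perceptron: efficient and label-optimal learning of halfspaces. \emph{NIPS}, 2017.
\item C. Zhang and K. Chaudhuri. Beyond disagreement-based agnostic active learning. \emph{NIPS}, 2014.
\item C. Zhang, J. Shen and P. Awasthi. Efficient active learning of sparse halfspaces with arbitrary bounded noise. \emph{NeurIPS}, 2020.
\end{list}}

\appendix

\section{Additional Related Work}\label{a:related}

\noindent\textbf{Halving the version space}~
Query by committee (Freund et al., 1997) gains a constant amount of information per label, on average over a prior on the target. Dasgupta (2004) analyzed greedy bisection. Gonen et al.\ (2013) implemented it for halfspaces by sampling from the version space, and proved a margin-dependent approximation guarantee. Our Stage 2 is an algorithm of this type. What is new is the proof that almost exact bisectors are available, and the resulting bound for every target.

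Stage 3 adapts mistake-driven cutting-plane learning (Maass and Tur\'an, 1994), with central points computed as in Bertsimas and Vempala (2004). Enlarging a version space to keep its volume from collapsing is used in contextual search (Liu et al., 2021). Appendix~\ref{a:delta} uses the idea of splitting distant pairs from Dasgupta (2005), with pairs sampled as in Tosh and Dasgupta (2017).

\smallskip\noindent\textbf{Localization}~
Zhang and Chaudhuri (2014) replaced the band by a general region that captures most of the disagreement, and Hanneke (2016b) bounded the error of consistent learners by the mass of such regions. Theorems~\ref{t:passive} and~\ref{t:regular} follow this approach. Our contribution there is the construction of the region from regularity alone. The variational choice of $\Sigma$ is in the spirit of change-of-density arguments in Banach space theory. Isoperimetric inequalities for nearly log-concave distributions go back to Applegate and Kannan (1991) and Caramanis and Mannor (2007).

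\smallskip\noindent\textbf{Other query models}~
With synthesized queries, Hopkins et al.\ (2020) learn halfspaces under any distribution with a number of queries that is optimal up to polylogarithmic factors. Sharma (2026) simulates their algorithm from a pool, using $O(d\log^3d\,\log(d/(\eps\delta)))$ labels for a very broad class of distributions. That simulation uses exponentially many unlabeled examples even for the uniform distribution. For halfspaces that need not pass through the origin, Diakonikolas et al.\ (2024) show that a pool of polynomial size does not permit logarithmic label complexity, even under the Gaussian distribution.

\section{Proof of Theorem~\ref{t:main}(b)}\label{a:delta}

If $\delta\ge2^{-d}$, part (a) applies. So assume $\delta<2^{-d}$, which makes $2^{O(d)}$ polynomial in $1/\delta$. We replace Stages 1 and 3 by procedures that use $O(d)$ labels. The constants and Stage 2 are unchanged.

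\subsection{The first stage}

The \emph{cells} of a batch $x_1,\dots,x_m$ are the cones $\{w:y_i\,w\cdot x_i\ge0\text{ for all }i\}$, for $y\in\{\pm1\}^m$. A random batch with $m\ge d$ spans $\R^d$ almost surely.

\begin{lemma}\label{l:test}
Given $m=O(d)$ points spanning $\R^d$ and $\alpha<\pi/2$, one can determine in time $2^{O(d)}$ which cells have angular diameter at most $\alpha$.
\end{lemma}
\begin{proof}
Each of the $2^m$ cells is a pointed cone generated by its extreme rays. Each such ray is determined by $d-1$ of the constraints, so the rays can be enumerated. It suffices to check whether $u_i\cdot u_j\ge\cos\alpha$ for all pairs of unit generators. Indeed, in that case any $u=\sum a_iu_i$ and $v=\sum b_iu_i$ with $a_i,b_i\ge0$ satisfy $u\cdot v\ge\cos\alpha\sum a_i\sum b_i\ge\cos\alpha\,\|u\|\|v\|$.
\end{proof}

Draw unlabeled batches of size $m=O(d)$ until all cells of one batch have angular diameter at most $r_0/4$. Label only that batch. By Lemma~\ref{l:vc}, each batch passes with probability at least $1-2^{-d}$. So $O(d+\log(1/\delta))$ examples suffice with probability at least $1-\delta/5$, and the conclusion of Stage 1 then holds.

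\subsection{The last stage}

For a probability measure $\nu$ on $K_0$, let $q_\pm(x)=\nu\{w:\pm w\cdot x>\lambda_0\sigma(x)\}$ and $q=\min\{q_+,q_-\}$.

\begin{lemma}\label{l:split}
If every ball of radius $R$ has $\nu$-mass at most $1/2$, then $D(q\ge\gamma)\ge c_1R/16$.
\end{lemma}
\begin{proof}
Let $b$ be the largest number of the form $2^iR$, $i\ge0$, such that every ball of radius $b$ centered in $K_0$ has mass at most $1/2$. Then $\nu(B(v,2b))>1/2$ for some $v\in K_0$. For independent $w,w'\sim\nu$, with probability at least $1/4$ we have $\|w-v\|\le2b$ and $\|w-w'\|>b$.

Let $S=\{x:|v\cdot x|\le b\}$. A given $x$ firmly separates $w$ and $w'$ with probability $2q_+(x)q_-(x)\le2q(x)$. So Lemma~\ref{l:wedge} gives $\E[q\mathbf 1_S]\ge c_1b/8$. Points with $q<\gamma$ contribute at most $\gamma C_1b=c_1b/16$, and the claim follows.
\end{proof}

Call $(w,w')\in K^2$ a \emph{far pair} if $\|w-w'\|>2R$, and let $\Phi$ be the product volume of the set of far pairs. If $\Phi>0$, let $\nu$ be the law of the first member of a uniformly random far pair. A ball of radius $R$ contains at most one member of a far pair. By symmetry, $\nu$ satisfies the hypothesis of Lemma~\ref{l:split}.

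The new last stage repeats the following step at most $T'=\lceil8k\ln\Lambda/\gamma\rceil+1$ times. Draw examples until estimates of $q_+(x)$ and $q_-(x)$, accurate to $\gamma/4$, are both at least $3\gamma/4$. Request the label of that example and cut with slack $\lambda_0$. When the stage ends, output any consistent $w\in H$.

For each example, the estimates use $O(\log(n/\delta))$ fresh points from $\nu$, where $n$ is the budget of examples. Each point is obtained by drawing pairs from $K^2$ until a far pair appears. If $C\Lambda^{4k}\log(n/\delta)$ consecutive pairs are not far, the stage ends early. We count an early end as an incorrect result if the fraction of far pairs is at least $\Lambda^{-4k}$. With suitable constants, the probability of any incorrect result is still at most $2\delta/5$. The time is $2^{O(d)}\mathrm{poly}(1/\eps,\log(1/\delta))$.

Suppose all results are correct. Whatever the label, each cut removes $\nu$-mass at least $\gamma/2$, so it multiplies $\Phi$ by at most $1-\gamma/2\le(1-\gamma/4)^2$. Assume, for a contradiction, that the output $w$ has $\|w-w^*\|>3R$. Both vectors are consistent throughout the stage. Since $4\rho\le R$, any point of $K\cap B(w,2\rho)$ and any point of $K\cap B(w^*,2\rho)$ form a far pair. If the stage ended after $t$ cuts, then (\ref{e:floor}) gives
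\[
\Lambda^{-2k}V^2(1-\gamma/4)^t\le\Phi\le V^2(1-\gamma/4)^{2t}.
\]
Hence $(1-\gamma/4)^t\ge\Lambda^{-2k}$. This implies $t<T'$, so the stage ended early. It also implies that the fraction of far pairs was at least $\Phi/V^2\ge\Lambda^{-4k}$, so the early end was incorrect, a contradiction. Thus the output has error at most $3\kappa R\le\eps$.

The stage uses $T'=O(d)$ labels. By Lemma~\ref{l:split}, each draw ends the current step with probability at least $c_1R/16$. (If $\Phi=0$, the stage ends at the first draw.) So Lemma~\ref{l:wait} bounds the number of examples as in part (a). \qed

\section{Sampling and Waiting Times}\label{a:impl}

\noindent\textbf{Sampling}~
Given a membership oracle for a convex body, a ball of radius $a$ inside it and a ball of radius $b$ containing it, one can sample within total variation distance $\zeta$ of uniform in time $\mathrm{poly}(d,b/a,\log(1/\zeta))$ (Lov\'asz and Vempala, 2006). Our body $K$ lies in $K_0$. Since all slacks are at least $2$, it contains $B(w,2\rho/\sqrt k)$ for any consistent $w\in H$, and such a $w$ is found by linear programming. We take $\zeta$ to be $\delta/5$ divided by an upper bound on the number of points sampled. We may then treat all of them as exactly uniform, at a cost of $\delta/5$ in probability.

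By Hoeffding's inequality, $O(\eta_j^{-2}\log(1/\delta'))$ points estimate a volume fraction to within $\eta_j$, except with probability $\delta'$. Here $\eta_j^{-2}=O(\eps^{-1/3})$.

For a central point we average $\mathrm{poly}(d)\log(1/\delta')$ points of $K$. To analyze this we may assume, by affine invariance, that $K$ is isotropic. It then lies in the ball of radius $k+1$ about the origin (Kannan et al., 1995). By Hoeffding's inequality in each coordinate, the average has norm at most $1/e-1/3$, except with probability $\delta'$. By Lemma~\ref{l:facts}(c), such a point is central.

A run with a budget of $n$ examples makes $O(n)$ such computations. With $\delta'=c\delta/n$, all of them are correct except with probability $\delta/5$.

\smallskip\noindent\textbf{Waiting times}~
The following standard estimate bounds the number of examples drawn.

\begin{lemma}\label{l:wait}
Suppose a process has at most $m$ steps. Suppose each draw in step $t$ ends that step with conditional probability at least $q_t\ge q>0$, where the $q_t$ are fixed. With probability at least $1-\delta$, the total number of draws is at most $3\sum_t1/q_t+(2/q)\ln(1/\delta)$.
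\end{lemma}
\begin{proof}
Let $N_t$ count the draws in step $t$. Given the past, $N_t-1$ is stochastically dominated by an exponential variable of rate $q_t$. So the conditional expectation of $e^{q(N_t-1)/2}$ is at most $(1-q/(2q_t))^{-1}\le e^{q/q_t}$. Multiply these bounds, apply Markov's inequality, and use $m\le\sum_t1/q_t$.
\end{proof}

\section{More Distributions}\label{a:more}

\subsection{Proof of Theorem~\ref{t:regular}}

The algorithm has $J=O(\log(1/\eps))$ rounds, each of which labels one batch of $O(d)$ examples. The first batch is drawn from $D$. By Lemma~\ref{l:vc}, with probability at least $1-2^{-d}$ all its cells have angular diameter at most $1/2$. Each later round halves a bound $r$ on the angular diameter of the consistent vectors. When $r\le\eps/\kappa$, any consistent vector can be output.

In such a round, let $v$ be a consistent unit vector. Apply Theorem~\ref{t:local} with radius $2r$, and with a constant $a$ so small that its second bound is at most $r/(16\kappa)$. Suppose $w,w'$ are within angle $2r$ of $v$ and $\theta(w,w')=r/4$. Up to a null set, $\Delta(w,w')\subseteq\Delta(v,w)\cup\Delta(v,w')$, so $D(\Delta(w,w')\cap S)\ge r/(8\kappa)$. Thus $D(S)=\Theta(r)$. By Lemma~\ref{l:vc}, a batch of $O(d)$ examples from $S$ meets all these sets $\Delta(w,w')$ with probability at least $1-2^{-d}$.

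In that case, a cell of the batch that contains a currently consistent $w$ contains no vector at angle $r/4$ from $w$. By convexity it has angular diameter at most $r/2$. So labeling the batch halves $r$.

If $J2^{-d}\le\delta/3$, we label the first batch drawn in each round. Otherwise $2^d<3J/\delta$, so $2^{O(d)}$ is polynomial in $1/\eps$ and $1/\delta$. We then test the required diameter bound before labeling, using Lemma~\ref{l:test} and a linear program for each cell. With probability at least $1-\delta/3$, every round finds a passing batch within $O(\log(J/\delta))$ attempts.

It remains to find $S$. By the proof of Theorem~\ref{t:local}, it suffices to maximize $F$ to within $cr$. The superlevel sets of $\min\{\|\xi\|_\Sigma^2,a^2\}$ are halfspaces in the variable $\xi\xi^T$, so they have VC dimension $O(d^2)$. Hence $O((d^2+\log(J/\delta))/r^2)$ unlabeled examples estimate $F$ uniformly to within $cr/3$, except with probability $\delta/(6J)$. Maximizing the empirical version to within $cr/3$ is a semidefinite program. Finally, since $D(S)=\Omega(\eps)$, all batches are filled from $\mathrm{poly}(d,1/\eps,\log(1/\delta))$ examples, except with probability $\delta/6$. \qed

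\subsection{Proof of Theorem~\ref{t:beta}}

Constants here depend on $\beta$. We use two known facts (see Balcan and Long, 2013, Section 6.1). First, by the Pr\'ekopa--Leindler inequality, marginals of $\beta$ log-concave densities are $\beta$ log-concave. Hence so are their convolutions with Gaussians. Second, for a $\beta$ log-concave density $f$ in dimension at most $3$, there is a log-concave density $\tilde f$ with $f/L\le\tilde f\le Lf$, where $L=L(\beta)$.

\emph{Property (a).} Let $f$ be a marginal of dimension at most $3$; it is isotropic. Then $\tilde f$ has variance in $[1/L,L]$ in every direction, and its mean has norm at most $\sqrt L$. Applying Lemma~\ref{l:facts}(a) after an affine change of variables gives $f(z)\le Ce^{-c\|z\|}$.

For a unit vector $u$ and $z\sim f$, the variable $Z=u\cdot z$ therefore has mean $0$, variance $1$ and bounded fourth moment. By H\"older's inequality, $\E\max\{Z,0\}=\E|Z|/2\ge c$. By the Paley--Zygmund inequality, $\P(Z\ge c')\ge c'$ for a constant $c'$. The set $\{\tilde f<t\}$ has $f$-mass at most $\int\min\{Lt,Ce^{-c\|z\|}\}\,dz$, which is less than $c'$ for a small constant $t$. So the convex set $\{\tilde f\ge t\}$ meets every halfspace $\{u\cdot z\ge c'\}$. It follows that this set contains the open ball of radius $c'$ about the origin, and there $f\ge t/L$.

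\emph{Property (b).} Now let $f$ be the density of $D$. We may assume that $S_1$ and $S_2$ are closed. We may also assume that $f$ is continuous, by convolving with a Gaussian and letting its variance tend to zero. We must prove $\int f_1\int f_2\le\int f_3\int f_4$ for
\[
f_1=f\mathbf 1_{S_1},\qquad f_2=f\mathbf 1_{S_2},\qquad f_3=f\mathbf 1_{S_3},\qquad f_4=(C'/h)\|x\|_Mf,
\]
with a suitable constant $C'$. The first two functions are upper semicontinuous and the last two are lower semicontinuous. By the localization lemma (Kannan et al., 1995, Section 2), it suffices to prove this inequality for integrals along an arbitrary segment with weight $\ell^{d-1}$, where $\ell$ is affine and nonnegative.

On the segment, $f\ell^{d-1}$ is a $\beta$ log-concave function of one variable, so it is within a factor $L$ of a log-concave function. That function satisfies the inequality with an absolute constant, by the one-dimensional case of Lemma~\ref{l:facts}(b) and the bound $\E\|x-\E x\|_M\le2\E\|x\|_M$. Multiplying this constant by $L^4$ gives $C'$. \qed

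\subsection{More covariance matrices}

Let $D$ be zero-mean and log-concave, with unknown covariance matrix $\Sigma\succ0$. The empirical second moment matrix $\hat\Sigma$ of $O(d)$ examples satisfies $\Sigma/1.1\preceq\hat\Sigma\preceq1.1\Sigma$ with probability at least $3/4$ (Adamczak et al., 2010). Compute $O(\log(1/\delta))$ independent estimates, and select one that is within a factor $1.1^2$ of more than half of them. With probability at least $1-\delta/2$, such an estimate exists and is within a factor $1.1^3$ of $\Sigma$.

Then $\hat\Sigma^{-1/2}x$ is zero-mean and log-concave, with variance in $[1/2,2]$ in every direction. By Lemma~\ref{l:facts}, it is well spread with absolute constants. An invertible linear map preserves homogeneous separators and their errors, so Theorems~\ref{t:main} and~\ref{t:lower} apply to $D$.

\end{document}
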